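# Sampling random fields via local denoisers without log-concavity

Claude

*Autonomous unpublished manuscript*

Diffusion and Flow Matching models often use a denoiser with a bounded receptive field, which can be trained on small systems and run on large ones. Existing guarantees for this practice assume a strongly log-concave target or take the decay of posterior correlations as a hypothesis. We go beyond these assumptions in two ways. For smooth Markov random fields, the denoiser is exponentially local if and only if its Lipschitz constant is integrable, and the decay length is at most of the order of the Grönwall factor of the flow. For attractive fields, no Lipschitz bound is needed. A uniform error in the denoiser is amplified only logarithmically, and the error per site of the local sampler is bounded by the influence of the boundary in the clean model. For the Ising model on $\mathbb Z^d$, this settles size extrapolation at every temperature, including the critical one: it succeeds for a translation invariant Gibbs measure exactly when that measure is a pure phase.

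## 1 Introduction

Generative models for images and lattice systems produce a vector $X\in\mathbb R^V$ indexed by a large set of sites $V$. Diffusion models (Song et al., 2021) and Flow Matching (Lipman et al., 2023) both reduce this task to learning the denoiser
$$m_t(y)=\mathbb E[X\mid tX+B_t=y],$$
where $B$ is a Brownian motion and $t$ is the signal-to-noise ratio.

In a convolutional network, the output at site $i$ sees only the inputs within some distance $r$ of $i$. The best such function is the *local denoiser* $m^r$, which conditions on this window alone. Kamb and Ganguli (2025) found that local denoisers predict the outputs of trained convolutional models seed by seed. Locality also makes it possible to train on small systems and sample large ones, which is known as size extrapolation. The theoretical question is for which targets the sampler driven by $m^r$ approaches the exact sampler as $r$ grows, at a rate that does not depend on $V$.

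The Markov property alone gives no answer, since noise destroys it. The closest result is due to Gottwald et al. (2025). For strongly log-concave Markov random fields, they show that the score is exponentially local, with a decay length of the order of the condition number. Hu et al. (2025) construct local denoisers from an assumed decay of conditional mutual information. Xi (2026) ties size extrapolation to the quasi-locality of the score, which follows when the posterior correlations decay uniformly. However, binary images and double-well lattice models are not log-concave, and uniform decay fails at a critical point.

Even a good approximation of the denoiser does not suffice for the standard arguments. Girsanov's theorem gives a divergence that grows linearly in $|V|$. Grönwall's lemma can avoid this growth, but is exponential in the Lipschitz constant. For the critical planar Ising model, the Lipschitz constant of $m^r$ is at least of order $r^{7/4}$, so the Grönwall factor overwhelms any gain from a larger window.

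In this work, we first characterize the smooth Markov random fields whose denoiser is exponentially local. The criterion is that the Lipschitz constant of $m_t$ be integrable in $t$. In the strongly log-concave case, our bound also improves the decay length to the square root of the condition number, which is optimal.

Subsequently, we turn to attractive fields, for which the Lipschitz constant may diverge with $|V|$. Here we use the sign of the posterior covariances in place of their size. This replaces the Grönwall factor by a logarithm, for deterministic and stochastic samplers alike. Size extrapolation then holds whenever the Gibbs measure is unique. For the Ising model, we also treat the regime of phase coexistence and obtain a complete classification.

**Further related work.** Mei and Wu (2023) approximate scores of graphical models through variational inference, and Kumar and Deb (2026) study discrete diffusions for Markov random fields. In the subcritical Ising model, uniform decay of posterior covariances follows from the inequality of Ding et al. (2023).

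Section 3 combines the conservation of variance in stochastic localization (Eldan, 2013; Chen and Eldan, 2022) with the principle that a spectral gap forces correlations to decay (Yoshida, 2001). The use of Chebyshev polynomials to gain a square root is taken from Gosset and Huang (2016).

Monotone sandwiching goes back to Propp and Wilson (1996) and was used by van den Berg and Steif (1999) to generate Ising measures from independent noise. Nam et al. (2022) use the diffusion sampler for that purpose on trees. Rebeschini and van Handel (2015) and El Alaoui et al. (2023) show that monotonicity transfers mixing from a field to its posterior, and Lemma 6.5 is a variant of their argument. These works do not address samplers with a truncated or misspecified denoiser.

**Outline.** Section 2 defines the samplers and the error criterion. Section 3 characterizes exponential locality. Section 4 contains the stability bound, the rates for attractive fields and the classification for the Ising model. Section 5 lists open points, and the proofs are collected in Section 6.

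### 1.1 Some notations

Throughout, $V\subset\mathbb Z^d$ is finite and distances between sites are taken in the maximum norm. We write $\Lambda_r(i)$ for the cube of radius $r$ around $i$, and $\Lambda_r=\Lambda_r(0)$. For vectors, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the spectral norm of a matrix. Inequalities between vectors, monotonicity and the addition of a scalar are understood coordinatewise. The restriction of $x$ to $A$ is $x_A$, and $\nu(f)=\int f\,\mathrm d\nu$. For vector fields we set $\|b\|_\infty=\sup_{t,y,i}|b_{t,i}(y)|$. Constants hidden in $\lesssim$ never depend on $V$ or $r$.

## 2 The local denoiser and evaluation per site

Let $\mathbb P^*$ be the law of $X$. Given $Y_t=tX+B_t=y$, the vector $X$ has the reweighted law
$$\mathbb P_{t,y}(\mathrm dx)\propto \exp\big(y\cdot x-t|x|^2/2\big)\,\mathbb P^*(\mathrm dx),\tag{1}$$
with mean $m_t(y)$ and covariance matrix $C_t(y)$. Differentiation gives $\nabla m_t=C_t$, so the Lipschitz constant of $m_t$ is
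$$\Gamma_t=\sup_y\|C_t(y)\|.$$
This identity is classical. See Kunkel (2025) for its Flow Matching form and its use in controlling integrated Lipschitz constants.

The local denoiser $m^r_{t,i}(y)$ is the mean of $x_i$ when only the coordinates in $\Lambda_r(i)\cap V$ are reweighted in (1). It minimizes the denoising loss among all functions of this window. If $\mathbb P^*$ is the marginal of a stationary field, then $m^r$ is the same function at all interior sites of all sets $V$.

Fix a terminal time $T\ge1$. A vector field $b$ defines two samplers, the *flow* and the *diffusion*:
$$\frac{\mathrm d}{\mathrm ds}W_s=b_{s^2}(sW_s),\quad W_0=Z\sim\mathcal N(0,I),\qquad X^b=W_{\sqrt T}/\sqrt T,\tag{2}$$
$$\mathrm dY_t=b_t(Y_t)\,\mathrm dt+\mathrm dB_t,\quad Y_0=0,\qquad X^b=Y_T/T.\tag{3}$$
We call $Z$, respectively $B$, the seed. For $b=m$, the states have the laws of $sX+Z$ and $tX+B_t$. Hence $X^m\sim\mathbb P^**\mathcal N(0,T^{-1}I)$ in both cases. Other Gaussian schedules arise from these by rescaling space and time.

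We run $X^b$ and $X^m$ from the same seed and measure the error per site,
$$\mathcal E_V(b)=\frac1{|V|}\sum_{i\in V}\mathbb E|X_i^b-X_i^m|,\qquad \mathcal E_\infty(b)=\limsup_{n\to\infty}\mathcal E_{\Lambda_n}(b).$$
In particular, $\mathcal E_V(b)$ bounds the Wasserstein-1 distance of the two output laws for the normalized $\ell^1$ cost. We say that *size extrapolation holds* if $\mathcal E_\infty(m^r)\to0$ as $r\to\infty$.

## 3 Locality of the denoiser

We begin with smooth fields, which need not be log-concave.

**Assumption 3.1.** The law $\mathbb P^*$ has a density proportional to $e^{-U}$, where $U\in C^2$, $\|\nabla^2U\|\le M$, and $\partial_i\partial_jU=0$ whenever $\operatorname{dist}(i,j)>1$.

Define
$$\xi_t=\exp\Big(\frac12\int_{\min(t,2M)}^{2M}\Gamma_s\,\mathrm ds\Big).$$
For $t\le 2M$, this is exactly the Grönwall factor of the flow (2) between the signal-to-noise ratios $t$ and $2M$. It turns out to control the range of the denoiser as well.

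**Theorem 3.2.** *Grant Assumption 3.1. For every $t>0$ with $\xi_t<\infty$, every $y$ and all nonempty $A,A'\subset V$,*
$$\big\|\big(C_t(y)_{ij}\big)_{i\in A,\,j\in A'}\big\|\le\frac{6\xi_t^2}{M}\exp\Big(-\frac{\operatorname{dist}(A,A')}{6\xi_t}\Big).$$

The proof applies verbatim to any graph distance. Two special cases, both for $t\le2M$, show the scope of the bound.

- If $\nabla^2U\succeq\alpha I$ with $\alpha\ge0$, the Brascamp–Lieb inequality gives $\Gamma_t\le(\alpha+t)^{-1}$. Thus $\xi_t^2\le(\alpha+2M)/(\alpha+t)$, and the decay length is the square root of the condition number.
- Suppose that the scores along the Ornstein–Uhlenbeck process are $L$-Lipschitz, as in Chen et al. (2023). Their Jacobian is $(1+t)(tC_t-I)$, so $\Gamma_t\le(1+L)/t$ and $\xi_t\le(2M/t)^{(1+L)/2}$. For Markov fields, this standard assumption therefore already implies locality.

Theorem 3.2 also has a converse.

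**Corollary 3.3.** *Consider a family of fields satisfying Assumption 3.1 with common $M$ and $d$. The following are equivalent, with constants uniform over the family.*

1. *The integral $\int_0^{2M}\Gamma_t\,\mathrm dt$ is bounded.*
2. *There is a $K$ with $|C_t(y)_{ij}|\le Ke^{-\operatorname{dist}(i,j)/K}$ for all $t>0$, $y$, $i$, $j$.*

*In this case, with $\xi=\xi_0$, every site satisfies*
$$\mathbb E\big|m_{t,i}(Y_t)-m^r_{t,i}(Y_t)\big|^2\lesssim \frac{\xi^{2d+4}}{M^2}\Big(t+\frac{t^2\xi^2}{M}\Big)e^{-r/(6\xi)}.$$

**Example 3.4.** Let $V=\{-n,\dots,n\}$ and $U(x)=\frac\alpha2|x|^2+\frac12\sum_i(x_{i+1}-x_i)^2$ with $\alpha\in(0,1]$. We may take $M=5$, and then $\xi_t^2=(\alpha+10)/(\alpha+t)$ for $t\le10$. As $n\to\infty$, the entry $C_t(y)_{0j}$ tends to a multiple of $e^{-\theta|j|}$, where $2(\cosh\theta-1)=\alpha+t$. Since $\theta\le\sqrt{11}/\xi_t$, the decay length in Theorem 3.2 is optimal up to a constant.

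## 4 Rate of convergence

By Corollary 3.3, arguments based on uniform decay stop where Lipschitz control is lost. We now consider a class in which the sampler can be analyzed beyond this point. Every result in this section holds for both samplers (2) and (3).

**Assumption 4.1.** Let $\lambda$ be a probability measure on $[-1,1]$. Let $\Phi_S\colon[-1,1]^S\to\mathbb R$ be continuous potentials, indexed by finite sets $S\subset\mathbb Z^d$, with only finitely many involving any given site. Assume that they are *attractive*:
$$\Phi_S(x\wedge x')+\Phi_S(x\vee x')\le\Phi_S(x)+\Phi_S(x').$$
For a finite set $A$ and a configuration $\eta$ outside $A$, put
$$\mu_A^\eta(\mathrm dx)\propto\exp\Big(-\sum_{S\cap A\ne\emptyset}\Phi_S(x,\eta)\Big)\lambda^{\otimes A}(\mathrm dx).$$
The target $\mathbb P^*$ is the marginal on $V$ of a Gibbs measure $\mu$, that is, of a law with the conditional distributions $\mu_A^\eta$.

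This covers ferromagnets in arbitrary external fields. It also covers image priors that combine a convex penalty on differences of pixels with arbitrary single-site terms. We write $\mu_A^\pm$ for the boundary conditions $\eta\equiv\pm1$ and define the boundary influences
$$\delta_\ell=\sup_i\big(\mu^+_{\Lambda_\ell(i)}(x_i)-\mu^-_{\Lambda_\ell(i)}(x_i)\big),\qquad\delta_\ell^+=\sup_i\big(\mu^+_{\Lambda_\ell(i)}(x_i)-\mu(x_i)\big).$$
Both refer to the clean model only. For translation invariant potentials, it is classical that $\delta_\ell\to0$ if and only if the Gibbs measure is unique.

Our first result replaces Grönwall's lemma. It needs no spatial structure and applies, for instance, to every log-supermodular density, however multimodal.

**Theorem 4.2.** *Let $\mathbb P^*$ be supported in $[-1,1]^V$, and let $m_t$ be nondecreasing in $y$ for all $t$. If $\|b-m\|_\infty\le\varepsilon$, then every solution of the sampler satisfies*
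$$\mathcal E_V(b)\le4\varepsilon\big(1+\log(|V|T)\big).$$

In this class, $\Gamma_t$ can be as large as $|V|$. The logarithm cannot be removed.

**Example 4.3.** Let all coordinates of $X$ equal one uniform variable on $[-1,1]$. Then $m_t$ is nondecreasing, and the diffusion satisfies $\liminf_{\varepsilon\downarrow0}\mathcal E_V(m+\varepsilon)/\varepsilon\ge\log(|V|T)-2$.

For a local denoiser, the size of the system disappears from the bound.

**Theorem 4.4.** *Grant Assumption 4.1. Let $\|b-m^r\|_\infty\le\varepsilon$ and $\ell=\lfloor r/4\rfloor$. For every cube $Q=\Lambda_\ell(c)$ with $\Lambda_{2\ell}(c)\subset V$,*
$$\frac1{|Q|}\sum_{i\in Q}\mathbb E|X_i^b-X_i^m|\le\delta_\ell+2^{d/2+2}\,\varepsilon\big(1+\log(|\Lambda_\ell|T)\big).$$
*The same bound holds for $\mathcal E_\infty(b)$.*

The truncation error $\delta_\ell$ enters without any amplification. Uniqueness of the Gibbs measure therefore implies size extrapolation, however slowly correlations decay.

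If several phases coexist, $\delta_\ell$ does not vanish. The maximal phase can still be generated, provided that $\delta^+_\ell$ decays faster than every polynomial.

**Theorem 4.5.** *Grant Assumption 4.1. Let $r\ge1$ and $k=\lceil e^2|\Lambda_r|T\rceil$. If $\Lambda_{(k+1)r}(i)\subset V$, then*
$$\mathbb E|X_i^{m^r}-X_i^m|\le2\delta^+_{\lfloor r/2\rfloor}+14\,T\,|\Lambda_{kr}|\sqrt{\delta_r^+}+2e^{-k}.$$

We now specialize to the Ising model in dimension $d\ge2$. Here $\lambda$ is uniform on $\{-1,1\}$ and $\Phi_{\{i,j\}}=-\beta x_ix_j$ for nearest neighbors. The translation invariant Gibbs measures are the mixtures $p\mu^++(1-p)\mu^-$ of the two pure phases (Raoufi, 2020). The phases coincide for $\beta\le\beta_c$, and $m^*=\mu^+(x_0)>0$ for $\beta>\beta_c$.

**Theorem 4.6.** *Let $\mu=p\mu^++(1-p)\mu^-$. With constants depending on $d$, $\beta$ and $T$, the following holds.*

1. *If $\beta<\beta_c$, then $\mathcal E_\infty(m^r)\lesssim e^{-cr}$.*
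2. *If $\beta=\beta_c$, then $\mathcal E_\infty(m^r)\to0$. For $d=2$ and large $r$, we have $r^{-1}\lesssim\mathcal E_\infty(m^r)\lesssim r^{-1/8}$.*
3. *If $\beta>\beta_c$ and $p\in\{0,1\}$, then $\mathcal E_\infty(m^r)\lesssim e^{-cr}$.*
4. *If $\beta>\beta_c$, then $\mathcal E_\infty(m^r)\ge2\min(p,1-p)\,m^*$ for every $r\ge1$.*

*In particular, size extrapolation holds if and only if $\mu$ is a pure phase.*

The lower bounds hold under every coupling of the two outputs, so they are not caused by the shared seed.

Finally, Theorem 4.4 yields a statistical guarantee for a patch-based denoiser of the type studied by Kamb and Ganguli (2025). Given $n$ independent samples of $X_{\Lambda_r}$, let $\hat m$ be defined like $m^r$, with the law of the patch replaced by its empirical law.

**Corollary 4.7.** *Grant Assumption 4.1 with translation invariant potentials and $\mu$, and with finitely supported $\lambda$. There is a choice of $r$ of order $(\log n)^{1/d}$ such that, for large $n$ and with probability at least $1-1/n$,*
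$$\mathcal E_\infty(\hat m)\le\delta_{\lfloor r/4\rfloor}+Cn^{-1/4}\log(T\log n).$$

Hence this sampler is consistent for arbitrarily large images throughout the uniqueness regime.

## 5 Limitations and outlook

Our results cover Markov fields that are Lipschitz controlled or attractive. A classification for fields with neither property is not obtained here. Theorems 4.2 and 4.4 measure the estimation error in the supremum norm, which is available for patch-based denoisers but is stronger than the training loss of a network. We also work in continuous time, and the statistical rate of Corollary 4.7 is only logarithmic at criticality. For the critical planar Ising model, the exact exponent between $1/8$ and $1$ remains open.

## 6 Proofs

### 6.1 Proofs of Section 3

*Proof of Theorem 3.2.* Write $\pi=\mathbb P_{t,y}$, $\xi=\xi_t\ge1$ and $r=\operatorname{dist}(A,A')$.

*Step 1: Poincaré inequality.* We claim that
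$$\operatorname{Var}_\pi(f)\le\frac{\xi^2}{M}\,\pi(|\nabla f|^2).\tag{4}$$
For $t\ge2M$, the law $\pi$ is $M$-strongly log-concave and (4) is the Brascamp–Lieb inequality. For $t<2M$, draw $X'\sim\pi$ and observe $Y'_s=(s-t)X'+B_{s-t}$ for $s\ge t$. The posterior at time $s$ is $\mathbb P_{s,y+Y_s'}$. For smooth bounded $f$, let $v(s)$ be the expected posterior variance of $f$. The filtering equation (Eldan, 2013; Chen and Eldan, 2022) and the Cauchy–Schwarz inequality give
$$v'(s)=-\mathbb E\big|\operatorname{Cov}(f(X'),X'\mid Y_s')\big|^2\ge-\Gamma_s\,v(s).$$
Thus $\operatorname{Var}_\pi(f)\le\xi^2v(2M)$. Applying the first case to each posterior at time $2M$ and averaging proves (4).

*Step 2: Short times.* Let $P_s$ be the Langevin semigroup of $\pi$. The Jacobian of the Langevin flow with respect to its starting point solves $\dot J_s=-(H_s+tI)J_s$, where $H_s$ is $\nabla^2U$ evaluated along the path.

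Put $\rho_j=\operatorname{dist}(j,A)$, $\Theta=\operatorname{diag}(e^{\rho_j})$ and $\Sigma=\operatorname{diag}((-1)^{\rho_j})$. Interacting sites satisfy $|\rho_j-\rho_l|\le1$. Hence the symmetric part of $\Theta H_s\Theta^{-1}$ equals
$$H_s+(\cosh1-1)\,\frac{H_s-\Sigma H_s\Sigma}2,$$
and its norm is at most $2M$. For unit vectors $a$, $a'$ supported in $A$, $A'$, this gives $|\Theta J_sa|\le e^{2Ms}$ and thus $|a'\cdot J_sa|\le e^{2Ms-r}$.

Let $f$ and $g$ be the centered versions of $a\cdot x$ and $a'\cdot x$. Since $\nabla f\cdot\nabla P_ug=\mathbb E[a'\cdot J_ua]$, we obtain in $L^2(\pi)$
$$|\langle f,(1-P_s)g\rangle|=\Big|\int_0^s\pi(\nabla f\cdot\nabla P_ug)\,\mathrm du\Big|\le\frac{e^{2Ms-r}}{2M}.\tag{5}$$

*Step 3: Chebyshev polynomials.* By (4), the spectrum of $R=P_{1/M}$ on centered functions lies in $[0,\omega]$ with $\omega=e^{-1/\xi^2}$. With the Chebyshev polynomial $T_k$, define
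$$q(z)=\frac{T_k(2z/\omega-1)}{T_k(2/\omega-1)}=\sum_{j=0}^kq_jz^j.$$
Since $2/\omega-1\ge1+2\xi^{-2}\ge\cosh(1/\xi)$, we have $|q|\le2e^{-k/\xi}$ on $[0,\omega]$. All roots of $q$ are positive, and $T_k(x)\le(2x)^k$ for $x\ge1$. Therefore
$$\sum_j|q_j|e^{2j}=|q(-e^2)|\le(2+4e^3)^k\le e^{5k}.$$
As $q(1)=1$, the bounds (4) and (5) yield
$$|\langle f,g\rangle|\le|\langle f,q(R)g\rangle|+\sum_j|q_j|\,|\langle f,(1-R^j)g\rangle|\le\frac{2\xi^2}Me^{-k/\xi}+\frac{e^{5k-r}}{2M}.$$
Choose $k=\lfloor r/6\rfloor$ and use $2e+1/2\le6$. ∎

*Proof of Corollary 3.3.* The first statement implies the second by Theorem 3.2, because $\xi_t\le\xi$. The second bounds the absolute row sums of the symmetric matrix $C_t(y)$, and hence $\Gamma_t$.

Letting $t\to0$ in (4) with $y=0$ gives $\operatorname{Var}(X_j)\le\xi^2/M$ by Fatou's lemma. Let $\tilde Y$ agree with $Y_t$ on the window of $i$ and with $t\,\mathbb EX$ elsewhere. The local denoiser is the best $L^2$ approximation of $m_{t,i}(Y_t)$ by a function of the window. By the mean value theorem and Minkowski's inequality, its error is at most
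$$\|m_{t,i}(Y_t)-m_{t,i}(\tilde Y)\|_{L^2}\le\Big(t+\frac{t^2\xi^2}M\Big)^{1/2}\frac{6\xi^2}M\sum_{j:\,\operatorname{dist}(i,j)>r}e^{-\operatorname{dist}(i,j)/(6\xi)}.$$
The sum is $\lesssim\xi^de^{-r/(12\xi)}$. ∎

### 6.2 Proofs of Section 4

*Preparations.* We write $\tau$ for the sampler's own time, so that $\tau=\sqrt t$ in (2) and $\tau=t$ in (3). For the flow, put $Y_t=\sqrt t\,W_{\sqrt t}$. In both cases the state divided by $\tau$ equals $Y_t/t$. The following two lemmas are proved in Appendix A.

**Lemma 6.1.** *Grant Assumption 4.1. Let $A\subset N\subset V$, and let $g$ be a bounded nondecreasing function of $x_A$. Denote by $G^\pm(y_A)$ the mean of $g$ under $\mu_A^\pm$ reweighted as in (1). Then $G^\pm$ are nondecreasing, and for all $y$*
$$G^-(y_A)\le\mathbb E[g(X_A)\mid (tX+B_t)_N=y_N]\le G^+(y_A).$$

We write $m^{A,\pm}$ for the denoisers of $\mu_A^\pm$.

**Lemma 6.2.** *Let $\bar b_t\colon\mathbb R^A\to\mathbb R^A$ be nondecreasing and Lipschitz, uniformly in $t$. If $b_{t,i}(y)\le\bar b_{t,i}(y_A)$ for all $t$, $y$ and $i\in A$, then $X^b_A\le X^{\bar b}$ under the same seed. The same holds with both inequalities reversed.*

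Comparison reduces a pathwise error to a difference of means. The next lemma bounds this difference for an arbitrary target and is the source of the logarithm.

**Lemma 6.3.** *Let $\nu$ be any law on $[-1,1]^A$, with denoiser $m$. Let $\emptyset\ne Q\subset A$ and $h(x)=\sum_{i\in Q}x_i$. For every $\varepsilon\in\mathbb R$,*
$$\big|\mathbb Eh(X^{m+\varepsilon})-\nu(h)\big|\le2|\varepsilon|\sqrt{|A||Q|}\,\big(1+\log(|Q|T)\big).$$

*Proof.* Let $q$ and $p$ be the densities of the state under $m+\varepsilon$ and under $m$. We first show that
$$K:=\operatorname{KL}(q\,\|\,p)\le\varepsilon^2|A|\,t/2.\tag{6}$$
For the diffusion, this follows from Girsanov's theorem and data processing.

For the flow, we use a consequence of the Donsker–Varadhan formula. If $\mathbb E_pe^{\theta g}\le e^{\theta^2v/2}$ for all $\theta\in\mathbb R$, then
$$|\mathbb E_qg|\le\sqrt{2vK}.\tag{7}$$
The two vector fields are smooth and have the same divergence. Along a perturbed trajectory, the continuity equations therefore give
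$$\frac{\mathrm d}{\mathrm ds}\log\frac{q_s}{p_s}(W_s)=-\varepsilon\sum_{i\in A}\partial_i\log p_s(W_s).$$
Now $-\nabla\log p_s(w)=\mathbb E[Z\mid sX+Z=w]$ has linear growth, so we may take expectations. By Jensen's inequality, the sum of its coordinates satisfies the hypothesis of (7) with $v=|A|$. Thus $\mathrm dK/\mathrm ds\le|\varepsilon|\sqrt{2|A|K}$. Since $K=0$ at $s=0$, this proves (6).

Next, consider
$$g_1=h(m_t(Y_t))-\nu(h),\qquad g_2=h\big(m_t(Y_t)-Y_t/t\big).$$
Under $p$, Hoeffding's lemma allows $v=|Q|^2$ for $g_1$. Writing $Y_t=tX+B_t$, we have $g_2=-\mathbb E[h(B_t)\mid Y_t]/t$, which allows $v=|Q|/t$. With $a=|\varepsilon|\sqrt{|A||Q|}$, the bounds (6) and (7) give
$$|\mathbb E_qg_1|\le a\sqrt{|Q|t},\qquad|\mathbb E_qg_2|\le a.$$

Let $u(\tau)=\mathbb E_qh(Y_t/t)-\nu(h)$. Both sampler equations imply that $\tau u\to0$ as $\tau\to0$ and that
$$(\tau u)'=\mathbb E_qg_1+\varepsilon|Q|,\qquad \tau u'=\mathbb E_qg_2+\varepsilon|Q|.$$
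Note that $|\varepsilon||Q|\le a$. The first identity gives $|u|\le2a$ at $t=1/|Q|$. The second gives $|u'|\le2a/\tau$ afterwards. Between $t=1/|Q|$ and $t=T$, the quantity $\log\tau$ increases by at most $\log(|Q|T)$. ∎

*Proof of Theorem 4.2.* By Lemma 6.2, both $X^b$ and $X^m$ lie between $X^{m-\varepsilon}$ and $X^{m+\varepsilon}$. Hence
$$|V|\,\mathcal E_V(b)\le\mathbb E\sum_i\big(X_i^{m+\varepsilon}-X_i^{m-\varepsilon}\big).$$
Apply Lemma 6.3 twice with $A=Q=V$. ∎

*Proof of Example 4.3.* Let $\zeta$ be the common coordinate. All entries of $C_t$ equal $\operatorname{Var}(\zeta\mid Y_t)\ge0$. Along the exact diffusion, $\mathrm dm_t(Y_t)=C_t(Y_t)\,\mathrm dB_t$. The Cameron–Martin formula therefore gives
$$\frac{\mathrm d}{\mathrm d\varepsilon}\Big|_{\varepsilon=0}\mathbb EX_i^{m+\varepsilon}=\mathbb E\Big[X_i^m\sum_jB_{T,j}\Big]=1+\frac1T\int_0^T\!\!\int_0^t|V|\,\mathbb E\operatorname{Var}(\zeta\mid Y_s)\,\mathrm ds\,\mathrm dt.$$
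The inner integral is twice the mutual information of $\zeta$ and $Y_t$ (Guo et al., 2005). This information is at least the entropy of $\zeta$ minus that of $\mathcal N(0,(|V|t)^{-1})$. So the inner integral is at least $\log(2|V|t/(\pi e))$, and the claim follows by integration. ∎

*Proof of Theorem 4.4.* Let $A=\Lambda_{2\ell}(c)$. The window of every $i\in A$ contains $A$. Lemma 6.1, applied with $N=\Lambda_r(i)\cap V$ and with $N=V$, shows that both $b_i$ and $m_i$ lie between $m_i^{A,-}-\varepsilon$ and $m_i^{A,+}+\varepsilon$.

These two bounds are nondecreasing and depend only on $y_A$. Lemma 6.2 thus gives
$$|X_i^b-X_i^m|\le X_i^{m^{A,+}+\varepsilon}-X_i^{m^{A,-}-\varepsilon},\qquad i\in A.$$
They are also shifted *exact* denoisers, namely those of $\mu_A^\pm$. Lemma 6.3 applies and yields
$$\sum_{i\in Q}\mathbb E|X_i^b-X_i^m|\le\sum_{i\in Q}\big(\mu_A^+(x_i)-\mu_A^-(x_i)\big)+4\varepsilon\sqrt{|A||Q|}\,\big(1+\log(|Q|T)\big).$$
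For $i\in Q$ we have $\Lambda_\ell(i)\subset A$. Conditioning on the sites outside $\Lambda_\ell(i)$ bounds each summand by $\delta_\ell$. Since $|A|\le2^d|Q|$, the first claim follows.

For the second claim, cover all but a vanishing fraction of $\Lambda_n$ by disjoint admissible cubes. At the remaining sites, use $|X_i^b-X_i^m|\le2+\varepsilon$. ∎

*Preparations for the proof of Theorem 4.5.* We need two more lemmas from Appendix A.

**Lemma 6.4.** *Let $\mathbb P^*$ be supported in $[-1,1]^V$, and let $k\ge e^2|\Lambda_r|T$ be an integer. If $\|b\|_\infty\le1$ and $b_j=m^r_j$ for all $j\in\Lambda_{kr}(i)\cap V$, then $|X_i^b-X_i^{m^r}|\le2e^{-k}$.*

**Lemma 6.5.** *Grant Assumption 4.1. Let $N=\Lambda_r(j)\subset V$ and $Y=tX+B_t$. For every nondecreasing 1-Lipschitz function $g$ on $[-1,1]$,*
$$\mathbb E\big|\mathbb E[g(X_j)\mid Y]-\mathbb E[g(X_j)\mid Y_N]\big|\le2\delta_r^+.$$

*Proof of Theorem 4.5.* Write $\delta=\delta_r^+\le2$ and $\Lambda=\Lambda_{kr}(i)$. Let $b$ agree with $m^r$ on $\Lambda$ and with $m$ elsewhere, and put $f=b-m$. Let $q$ and $p$ be the densities of the state under $b$ and under $m$.

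For $j\in\Lambda$, Lemma 6.5 gives $\mathbb E_p|f_j|\le2\delta$ and hence $\mathbb E_pf_j^2\le4\delta$. Moreover, $\partial_{y_j}f_j$ is the difference of the local and the full posterior variance of $X_j$. Writing $x^2=(x^2+2x)-2x$, Lemma 6.5 bounds the expected absolute difference of the second moments by $12\delta$. The squared means contribute at most $4\delta$. Thus $\mathbb E_p|\partial_{y_j}f_j|\le16\delta$.

We claim that, at all times,
$$\|p-q\|_{L^1}\le14\,T\,|\Lambda|\sqrt\delta.\tag{8}$$
For the diffusion, Girsanov's theorem gives $\operatorname{KL}(p\,\|\,q)\le2|\Lambda|T\delta$, and (8) follows from Pinsker's inequality.

For the flow, we use the $L^1$ estimate for transport equations, as in Huang et al. (2025). Let $\psi_s$ be the flow map of $b$ and $e_s(w)=f_{s^2}(sw)$. Then $q_s(\psi_s)\det\nabla\psi_s$ is constant in $s$, whereas
$$\frac{\mathrm d}{\mathrm ds}\big[p_s(\psi_s)\det\nabla\psi_s\big]=\operatorname{div}(p_se_s)(\psi_s)\,\det\nabla\psi_s.$$
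Since $\mathbb E_p(\partial_j\log p_s)^2\le1$, integration gives
$$\|p-q\|_{L^1}\le\int_0^{\sqrt T}\|\operatorname{div}(p_se_s)\|_{L^1}\,\mathrm ds\le|\Lambda|\int_0^{\sqrt T}\big(16s\delta+2\sqrt\delta\big)\,\mathrm ds.$$
This implies (8), because $8\sqrt2+2\le14$.

The mean of an output coordinate is the average over $\tau$ of its expected drift. Also $\mathbb E_pm_i^r=\mathbb E_pm_i$ and $|m_i^r|\le1$. Hence (8) and Lemma 6.4 give
$$|\mathbb EX_i^{m^r}-\mathbb EX_i^m|\le14\,T\,|\Lambda|\sqrt\delta+2e^{-k}.\tag{9}$$

It remains to pass from means to paths. Let $A=\Lambda_{\lfloor r/2\rfloor}(i)$. By Lemmas 6.1 and 6.2, both $X_i^{m^r}$ and $X_i^m$ are at most $X_i^{m^{A,+}}$, whose mean is $\mu_A^+(x_i)$. Therefore
$$\mathbb E|X_i^{m^r}-X_i^m|\le2\big(\mu_A^+(x_i)-\mu(x_i)\big)+\mathbb EX_i^m-\mathbb EX_i^{m^r}.$$
Inserting (9) completes the proof. ∎

*Proof of Theorem 4.6.* By symmetry, $\delta_\ell=2\mu^+_{\Lambda_\ell}(x_0)$. The upper bounds in the first two statements follow from Theorem 4.4 with $\varepsilon=0$ and the facts (I1)–(I3) of Appendix A. The third statement follows for $p=1$ from Theorem 4.5 and Lemma A.1, and for $p=0$ by flipping all spins.

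For the lower bounds, let $Q\subset V$ be a cube and write $\bar x$ for the average of $x$ over $Q$. Fix an integer $k\ge e^2|\Lambda_r|T$. Apply Lemma 6.4 with the field that vanishes outside $\Lambda_{kr}(i)$. It shows that $X_i^{m^r}$ is within $2e^{-k}$ of a variable that depends only on the seed in $\Lambda_{(k+1)r}(i)$. These variables have second moment at most 4, and each is independent of all but $(9kr)^d$ of them.

Their average thus has variance at most $4(9kr)^d/|Q|$. The output $X^m$ is distributed as $X$ plus independent centered noise. Under any coupling, the triangle inequality and Jensen's inequality therefore give
$$\frac1{|Q|}\sum_{i\in Q}\mathbb E|X_i^{m^r}-X_i^m|\ge\inf_{z\in\mathbb R}\mathbb E|\bar X-z|-2\sqrt{\frac{(9kr)^d}{|Q|}}-2e^{-k}.\tag{10}$$

For $\beta>\beta_c$, conditioning on the phase gives
$$\mathbb E|\bar X-z|\ge p|m^*-z|+(1-p)|m^*+z|\ge2\min(p,1-p)\,m^*.$$
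Take $Q=V=\Lambda_n$ in (10), and let first $n$ and then $k$ tend to infinity.

For $d=2$ and $\beta=\beta_c$, let $Q$ have side length $N$. Since $|\bar X|\le1$, the infimum in (10) is at least $\operatorname{Var}(\bar X)/2$, which is $\gtrsim N^{-1/4}$ by (I3). Take the smallest admissible $k$, which is of order $r^2$, and $N=\lceil C(kr)^{4/3}\rceil$ with $C$ large. For large $r$, the right side of (10) is then $\gtrsim(kr)^{-1/3}\gtrsim r^{-1}$. Tiling $\Lambda_n$ by such cubes finishes the proof. ∎

*Proof of Corollary 4.7.* All single-site conditional probabilities on the support of $\lambda$ are at least some $\theta\in(0,1)$. Every pattern on $\Lambda_r$ thus has probability at least $\theta^{|\Lambda_r|}$. Choose $r$ maximal with $\theta^{|\Lambda_r|}\ge n^{-1/4}$.

Let $\varrho$ be the ratio of the empirical to the true patch law. There are at most $n^{1/4}$ patterns. By the multiplicative Chernoff bound, $|\varrho-1|\le n^{-1/4}$ for all of them, except with probability $2n^{1/4}\exp(-n^{1/4}/3)$. For large $n$, this is at most $1/n$.

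On this event, taking moments under the reweighted true patch law,
$$|\hat m_{t,i}(y)-m^r_{t,i}(y)|=\frac{|\operatorname{Cov}(x_i,\varrho)|}{\mathbb E\varrho}\le2n^{-1/4}.$$
Apply Theorem 4.4 and use $|\Lambda_r|\lesssim\log n$. ∎

## A Additional proofs of Section 6 and helper results

*Proof of Lemma 6.1.* We use Holley's inequality in the form of Preston (1974). If two probability densities with respect to a product measure satisfy
$$f(x)f'(x')\le f(x\wedge x')f'(x\vee x')$$
for all $x,x'$, then $f'$ stochastically dominates $f$.

Let $f$ and $f'$ be the densities of $\mu_A^\eta$ and $\mu_A^{\eta'}$, reweighted with $y$ and $y'$, where $\eta\le\eta'$ and $y\le y'$. The condition holds because the potentials are attractive, the term $t|x|^2/2$ is a sum over sites, and
$$y\cdot x+y'\cdot x'\le y\cdot(x\wedge x')+y'\cdot(x\vee x').$$
So the reweighted mean of $g$ is nondecreasing in $(\eta,y)$.

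Now reweight $\mu$ on $N$. Given the configuration $\eta$ outside $A$, the law of $X_A$ is $\mu_A^\eta$ reweighted with $y_A$. Averaging over $\eta$ proves the claim. ∎

*Proof of Lemma 6.2.* This is the Kamke–Müller comparison principle. Let $\Delta$ be the state under $b$, restricted to $A$, minus the state under $\bar b$. The seed cancels, so $\Delta$ is absolutely continuous and starts at zero. Put $\Delta^*=\max_i\max(\Delta_i,0)$.

Monotonicity and Lipschitz continuity of $\bar b$ give $\dot\Delta_i\le L\Delta^*$ for some finite $L$. Hence $\Delta^*(\tau)\le L\int_0^\tau\Delta^*$, which forces $\Delta^*=0$. The reversed statement is symmetric. ∎

*Proof of Lemma 6.4.* The partial derivatives of $m_j^r$ are covariances of variables in $[-1,1]$. So $m_j^r$ is $|\Lambda_r|$-Lipschitz in the maximum norm of its window.

Let $\Delta_n$ be the largest absolute difference of the two states on $\Lambda_{nr}(i)\cap V$, and let $\tau_T$ be the terminal value of $\tau$. For $n<k$,
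$$\Delta_n(\tau)\le\int_0^\tau L(\tau')\,\Delta_{n+1}(\tau')\,\mathrm d\tau',$$
where $L(\tau)=|\Lambda_r|$ for the diffusion and $L(\tau)=|\Lambda_r|\tau$ for the flow. In both cases $\int_0^{\tau_T}L\le|\Lambda_r|T$ and $\Delta_k\le2\tau_T$. Iteration gives
$$\frac{\Delta_0(\tau_T)}{\tau_T}\le2\,\frac{(|\Lambda_r|T)^k}{k!}\le2e^{-k}.\qquad∎$$

*Proof of Lemma 6.5.* Apply Lemma 6.1 with $A=N$. Both conditional expectations are at most $G^+(Y_N)$, and both have mean $\mathbb Eg(X_j)$.

Since $\mu_N^+$ dominates the law of $X_N$, there is a coupling $X_N\le X^+\sim\mu_N^+$. As $G^+$ is nondecreasing,
$$\mathbb EG^+(Y_N)\le\mathbb EG^+(tX^++B_{t,N})=\mathbb Eg(X_j^+)\le\mathbb Eg(X_j)+\delta_r^+.$$
Each conditional expectation is thus within $\delta_r^+$ of $G^+(Y_N)$ in $L^1$. ∎

### Helper results

We use the following known facts about the Ising model.

- **(I1)** For $\beta<\beta_c$, we have $\mu^+_{\Lambda_n}(x_0)\lesssim e^{-cn}$ (Duminil-Copin and Tassion, 2016).
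- **(I2)** For $\beta=\beta_c$ and all $d\ge2$, we have $\mu^+_{\Lambda_n}(x_0)\to0$ (Aizenman et al., 2015, and the references therein).
- **(I3)** For $\beta=\beta_c$ and $d=2$, we have $\mu^+_{\Lambda_n}(x_0)\lesssim n^{-1/8}$ and $\mu(x_0x_j)\gtrsim(1+|j|)^{-1/4}$ (see Duminil-Copin et al., 2011).
- **(I4)** For $\beta>\beta_c$, let $\phi_n$ and $\phi$ be the wired random-cluster measures associated with $\mu_{\Lambda_n}^+$ and $\mu^+$. Then $|\phi_{2n}(E)-\phi(E)|\lesssim e^{-cn}$, uniformly over events $E$ depending on the edges in $\Lambda_n$. Moreover, $\operatorname{Cov}_{\mu^+}(x_0,x_j)\lesssim e^{-c|j|}$. See Duminil-Copin et al. (2020) for $d\ge3$, and the references therein for $d=2$.

**Lemma A.1.** *For $\beta>\beta_c$ and $\mu=\mu^+$, we have $\delta_n^+\lesssim e^{-cn}$ for some $c>0$.*

*Proof.* The Edwards–Sokal coupling gives $\mu^+_{\Lambda_{2n}}(x_0)\le\phi_{2n}(0\leftrightarrow\partial\Lambda_n)$ and $m^*=\phi(0\leftrightarrow\infty)$. Together with the FKG inequality, it also gives
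$$\phi(0\leftrightarrow j,\ 0\not\leftrightarrow\infty)\le\operatorname{Cov}_{\mu^+}(x_0,x_j).$$
By (I4),
$$\delta_{2n}^+\le Ce^{-cn}+\sum_{j\in\partial\Lambda_n}\phi(0\leftrightarrow j,\ 0\not\leftrightarrow\infty)\lesssim n^{d-1}e^{-cn}.$$
Since $\delta_n^+$ is nonincreasing, the claim follows. ∎
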